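# Piecewise Linear Submodular Functions Can Be Minimized Exactly in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodularity and convexity are two basic structures that make global minimization tractable. Over continuous domains, the general methods for submodular minimization take time polynomial in $1/\varepsilon$, so they do not find an exact optimum in polynomial time.

We prove that every sum of explicitly given, continuous, piecewise linear submodular functions can be minimized exactly in deterministic polynomial time. The terms may have any number of variables and need not be convex or concave. For lower semicontinuous cost functions, this settles the question that Bodirsky, Mamino and Viola left open for submodular piecewise linear valued constraint satisfaction problems. The theorem extends to convex quadratic pieces. It also allows an additional convex submodular term given by an oracle, with running time polynomial in $\log(1/\varepsilon)$.

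Convexity of the pieces cannot be dropped: allowing univariate concave squares makes the problem NP-hard. The proof rests on a rigidity property of submodular functions, by which all nearly optimal points on a concave ridge lie close together.

## 1. Introduction

> *Deal with the difficult while it is still easy.* — Tao Te Ching

### 1.1 What Does Submodularity Guarantee over Continuous Domains?

A function $f$ on $\mathcal X=[0,1]^n$ is *submodular* if
$$\Delta_f(x,y):=f(x)+f(y)-f(x\wedge y)-f(x\vee y)\ge 0\qquad\text{for all }x,y\in\mathcal X .$$

Bian (2019) studies this property in order to identify tractable classes of non-convex functions. That thesis concentrates on approximate maximization. It treats minimization over a box as tractable, following Bach (2019).

The general minimization algorithms discretize each coordinate, so they need time exponential in the number of accurate digits. Convex functions and submodular set functions do not have this drawback. We ask which non-convex submodular functions of continuous variables can be minimized in polynomial time in the standard sense. Piecewise linear functions, the counterpart of linear programs, are the basic test case.

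### 1.2 Why Is a Finer Grid Not Enough?

Submodular piecewise linear terms can enforce relations such as $x_j=2x_i+b$. Composing these relations produces exponentially many candidate values for each coordinate, and a grid that misses the right values can have a large error. Continuous local methods follow such relations exactly, but the objective may have exponentially many local minima.

We combine the two approaches. A grid separates the places where convexity fails, and convex programming works inside the cells. Submodularity implies that polynomially many grid points per coordinate suffice. These points are not known in advance, so the algorithm finds them as it runs.

### 1.3 Contributions and Structure

1. We prove a rigidity property for the concave ridges of submodular functions (Proposition 3.2).
2. We give an exact polynomial-time algorithm for sums of submodular functions with linear or convex quadratic pieces (Theorem 4.2). For piecewise linear terms of bounded arity, it extends to hard constraints and lower semicontinuous jumps (Corollary 4.5).
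3. We show that univariate concave squares make the problem NP-hard (Proposition 4.1).

Section 2 gives background. Section 3 states the problem and its properties. Section 4 presents the hardness result and the algorithm. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2. Background

### 2.1 Notation

The operations $\wedge$, $\vee$, $|\cdot|$ and $(\cdot)^+$ act coordinate-wise on vectors. Logarithms have base two. Lipschitz constants and distances refer to $\|\cdot\|_\infty$ unless stated otherwise. Running times are measured in the Turing model. Oracles return exact rational values of polynomially bounded length.

### 2.2 Related Work on Submodular Minimization

**Discrete domains.** Submodular set functions can be minimized in polynomial time (Grötschel, Lovász and Schrijver, 1988; Schrijver, 2000; Iwata, Fleischer and Fujishige, 2001). The same holds on products of chains, in time polynomial in the lengths of the chains.

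**Continuous domains.** Bach (2019) and Axelrod, Liu and Sidford (2020) minimize Lipschitz submodular functions in time polynomial in $1/\varepsilon$.

The closest work is that of Bodirsky, Mamino and Viola (2018; 2022). They give an exact algorithm for submodular piecewise linear *homogeneous* cost functions. These are defined using order and multiplication by constants, without addition, so neither $x+y\le1$ nor $x\le y+1$ may bound a piece. For a fixed finite set of such functions, a sample of polynomial size suffices. They leave the general piecewise linear case open.

Bunton and Tabuada (2022) minimize jointly over discrete and continuous variables when fixing the discrete variables leaves a convex problem. We do not assume such a representation. For submodular quadratics on a box, Kim and Kojima (2003) and Burer, Natarajan and Willemsen (2026) identify cases with tight semidefinite relaxations.

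### 2.3 Classical Tools

**Fact 2.1** (Grötschel, Lovász and Schrijver, 1988, Section 4.3). *Let $S\subseteq\mathcal X$ be compact and convex, given by a membership oracle and a rational cube contained in it. Let $\psi$ be convex and Lipschitz on $S$, given by a value oracle. For rational $\delta>0$, one can find $x\in S$ with $\psi(x)\le\min_S\psi+\delta$. The time is polynomial in $n$ and in the encoding lengths of the cube, the Lipschitz constant and $\delta$.*

This form follows by optimizing over a truncated epigraph and moving the answer slightly toward the inner cube.

**Fact 2.2** (Kozlov, Tarasov and Khachiyan, 1980). *A rational convex quadratic can be minimized exactly over a rational polytope in polynomial time. In particular, the optimal value has polynomial encoding length.*

**Fact 2.3** (Edmonds, 1970). *Let $\Phi$ be a submodular set function, and let $e_1,\dots,e_u$ be an ordering of its ground set. Put $A_k=\{e_1,\dots,e_k\}$. Every set $A$ satisfies*
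$$\Phi(A)\ge\Phi(\emptyset)+\sum_{k:\,e_k\in A}\bigl(\Phi(A_k)-\Phi(A_{k-1})\bigr).$$

## 3. Properties of Piecewise Convex Submodular Functions

### 3.1 Problem Statement

**Definition 3.1.** A function $h:\mathcal X\to\mathbb R$ is *piecewise convex quadratic* (PCQ) if it is given by a finite list of pairs $(P_\alpha,q_\alpha)$ such that:

- the $P_\alpha\subseteq\mathcal X$ are full-dimensional rational polytopes, described by inequalities, that cover $\mathcal X$;
- each $q_\alpha$ is a convex rational polynomial of degree at most two, and $h=q_\alpha$ on $P_\alpha$.

Such a function is Lipschitz but need not be convex. Continuous piecewise linear functions are the case where every $q_\alpha$ is affine. We study
$$f^*=\min_{x\in\mathcal X}f(x),\qquad f=g+\sum_e h_e. \tag{P}$$
Each $h_e$ is submodular and PCQ. The optional term $g$ is convex and submodular, and is given by a value oracle and a Lipschitz bound.

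Each term has its own list of pieces, so $f$ may have exponentially many pieces. Admissible terms $h_e$ include:

- all continuous univariate piecewise linear functions;
- concave piecewise linear functions of a linear form with non-negative coefficients;
- convex piecewise linear functions of $\alpha x_i-\beta x_j$ with $\alpha,\beta\ge0$.

The term $g$ can be the Lovász extension of any submodular set function.

### 3.2 Concave Ridges and Their Rigidity

Convexity can fail only where two pieces meet. The next proposition collects these places into *ridges*.

**Proposition 3.2.** *Given (P) and a rational $\varepsilon\in(0,1)$, one can compute in polynomial time triples $(R_k,a_k,b_k)$ for $k=1,\dots,N$, with $N\ge1$. Here $a_k\ge0$, and $R_k$ is a non-empty polytope in $\mathcal X\cap\{x:\langle a_k,x\rangle=b_k\}$. Put $c_k(x)=(\langle a_k,x\rangle-b_k)^+$. Then:*

1. ***Convexification.*** *If a convex set $C\subseteq\mathcal X$ misses $R_k$ for every $k\notin I$, then $f+\sum_{k\in I}c_k$ is convex on $C$.*
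2. ***Rigidity.*** *For all $x,y\in R_k$,*
$$\langle a_k,|x-y|\rangle\le4\Delta_f(x,y)+\varepsilon .$$

Define $\gamma(x)=f(x)-f^*+\varepsilon$. Since $f(x\wedge y)$ and $f(x\vee y)$ are at least $f^*$, rigidity gives
$$\langle a_k,|x-y|\rangle\le4\bigl(\gamma(x)+\gamma(y)\bigr)-\varepsilon\qquad(x,y\in R_k). \tag{1}$$

One nearly optimal point on a ridge therefore locates all the others, in the coordinates on which the ridge depends. The sharper the ridge, the more precise the location.

### 3.3 The Lattice of Nearly Optimal Cells

A *grid* divides each coordinate axis into consecutive closed intervals. A *cell* $Q$ is a product of such intervals, and $Q_i$ denotes the index of its $i$-th interval. The cells form a product of chains. If $x\in Q$ and $x'\in Q'$, then
$$x\wedge x'\in Q\wedge Q',\qquad x\vee x'\in Q\vee Q'. \tag{2}$$

A *corner* is a set of cells of the form $\{Q:Q_i\ge s,\ Q_j\le t\}$, where $i=j$ is allowed. Suppose we have a list of *witnesses*, each a pair $(x,Q)$ with $x\in Q$. Let $\mathcal L$ be the set of cells $Q$ such that every corner containing $Q$ also contains a witness cell.

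**Lemma 3.3.** *The set $\mathcal L$ is a sublattice. Suppose $\ell\le f^*$ and every witness has value at most $\ell+B$. Then for each $Q\in\mathcal L$ one can compute $x_Q\in Q$ with $f(x_Q)\le\ell+n^2B$.*

This is an approximate version of the classical fact that a sublattice of a product of chains is determined by its two-coordinate projections (Baker and Pixley, 1975).

## 4. Minimizing Piecewise Convex Submodular Functions

### 4.1 Hardness Results

We first show that the pieces must be convex.

**Proposition 4.1.** *It is NP-hard to minimize $h(x)-\sum_i\mu_ix_i^2$ exactly over a box, where $\mu_i\ge0$ and $h$ is a sum of convex, piecewise linear, submodular terms in at most two variables each.*

This objective is submodular, because separable terms do not change $\Delta_f$.

### 4.2 The Algorithm and Its Guarantee

**Theorem 4.2.** *For rational $\varepsilon\in(0,1)$, a point $x$ with $f(x)\le f^*+\varepsilon$ can be found deterministically in time polynomial in the encoding lengths of (P) and $\varepsilon$. If $g=0$, an exact minimizer can be found in deterministic polynomial time.*

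**The grid.** Let $L\ge1$ be an integer that bounds the Lipschitz constant of $f$ and every $\|a_k\|_1$. For a parameter $\theta$, let $\rho$ be the largest power of two not exceeding $\theta\varepsilon/L$. Choose $\theta\le1/2$ as the largest power of two with
$$\theta\log(1/\rho)\le10^{-7}n^{-6}N^{-3}. \tag{3}$$
Then $1/\theta$ is polynomially bounded, and $\theta\le1/(24N)$.

The algorithm keeps an *anchor* $p_k\in R_k$ for each ridge. On axis $i$, start from $[0,1]$ and bisect every interval $J$ that violates
$$|J|\le\rho+\theta\min_k\operatorname{dist}(p_{k,i},J), \tag{4}$$
until none does. All resulting intervals have length at least $\rho$. On each axis, at most $N(2/\theta+2)$ intervals of any given length are bisected. The total number $m$ of intervals therefore satisfies
$$m\le3nN\theta^{-1}\log(1/\rho). \tag{5}$$

For a cell $Q$ with side lengths $\lambda_i$, define a norm and the *width* of ridge $k$:
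$$\|d\|_Q^2=\sum_i(d_i/\lambda_i)^2,\qquad r_k=\sum_i a_{k,i}\lambda_i .$$

**The regularized objective.** Each phase has a scale $B>\varepsilon$, a lower bound $\ell\le f^*$, and witnesses of value at most $\ell+B$. Set
$$V=n^2B,\qquad W=\frac{B}{2n},\qquad G=96N\theta V,\qquad \nu=\frac{3G^2}{W}.$$

For $x\in Q$, let $\pi(x)=\|x-\operatorname{center}(Q)\|_Q^2$. Each summand of $\pi$ equals $1/4$ at the endpoints of its interval. So $\pi$ is a well-defined, continuous, separable function on $\mathcal X$. Put
$$\tilde f=f+W\pi,\qquad\Psi(Q)=\min_{x\in Q}\tilde f(x).$$
Then $f\le\tilde f\le f+B/8$. By (2), $\Psi$ is submodular on the cells.

> **Algorithm 1: `CellValue`$(Q)$, for $Q\in\mathcal L$**
>
> 1. Renumber the ridges that meet $Q$ as $1,\dots,K$, with $r_1\ge\dots\ge r_K$. For $1\le t\le K+1$, define
> $$\varphi_t=f+\sum_{k=t}^Kc_k,\qquad S_t=\Bigl\{x\in Q:\ \varphi_t(x)\le\ell+2V+\sum_{k=t}^Kr_k\Bigr\}.$$
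> Set $t=1$.
> 2. While $t\le K$ and $r_t>96\theta V$:
>    - Minimize $\operatorname{dist}(\cdot,R_t\cap Q)$ over $S_t$ to accuracy $V/L$, obtaining $x$.
>    - If the distance at $x$ is at most $V/L$, stop. Report a point $y\in R_t\cap Q$ nearest to $x$ as a **new anchor** for this ridge.
>    - Otherwise increase $t$ by one.
> 3. Minimize $\varphi_t+W\pi$ over $S_t$ to accuracy $G^2/W$.
> 4. Let $\zeta\le\rho$ be the largest power of two with $(L+B/\rho)\zeta\le G^2/(2W)$. Round the coordinates of the solution down to multiples of $\zeta$, and return it.

**Lemma 4.3.** *`CellValue` runs in polynomial time and has one of two outcomes:*

1. *It returns $x\in Q$ with $\Psi(Q)\le\tilde f(x)\le\Psi(Q)+\nu$.*
2. *It reports $y\in R_k$ with $\gamma(y)\le\gamma(p_k)/2$ for some ridge $k$.*

The discrete part of the algorithm tolerates these evaluation errors.

**Lemma 4.4.** *Let $\mathcal M$ be a non-empty family of subsets of a set with fewer than $m$ elements, described by forced elements, forbidden elements and implications between two elements. Let $\Psi$ be submodular on $\mathcal M$, with values in an interval of length $D$. Suppose a query $A$ is answered by a number in $[\Psi(A),\Psi(A)+\nu]$, where $0<\nu\le D$.*

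*For $0<\delta\le D$, a deterministic algorithm obtains an answer of at most $\min\Psi+2m\nu+\delta$. Its running time is polynomial in $m$, $D/\delta$ and the encoding lengths involved.*

To apply the lemma, identify a cell $Q$ with the set $\{(i,s):2\le s\le Q_i\}$. A corner without a witness gives the implication $Q_i\ge s\Rightarrow Q_j\ge t+1$. Hence $\mathcal L\cap\mathcal C$ has the required description for every corner $\mathcal C$.

> **Algorithm 2: `RidgeScaling`**
>
> 1. Compute the ridges, and choose a vertex of each $R_k$ as its anchor $p_k$.
> 2. Build the grid (4). Set $\ell=f(0)-L$ and $B=2L$. From each non-empty corner, take one cell and its least point as a witness.
> 3. While $B>\varepsilon$:
>    - For each corner $\mathcal C$ that meets $\mathcal L$, run Lemma 4.4 on $\mathcal L\cap\mathcal C$ with $D=2V$ and $\delta=B/16$. Answer a query $Q$ by the value of $\tilde f$ at `CellValue`$(Q)$. Let $(x_{\mathcal C},Q_{\mathcal C})$ be the pair with the smallest answer.
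>    - If any call reports a new anchor, replace the old anchor and restart at step 2.
>    - Let $v=\min_{\mathcal C}f(x_{\mathcal C})$. The new witnesses are the pairs with $f(x_{\mathcal C})\le v+B/4$. Set $\ell\leftarrow v-B/4$, and then $B\leftarrow B/2$.
> 4. Return any witness point.

**Proof sketch of Theorem 4.2.** Each restart halves $\gamma(p_k)$ for some $k$, so there are few restarts. Between restarts, the lattice $\mathcal L$ always contains an optimal cell while $B$ halves.

The regularizer $W\pi$ makes the error analysis work. The grid has on the order of $1/\theta$ intervals, and Lemma 4.4 multiplies the evaluation error by this number. Convexification alone gives an error of order $\theta$, which would not suffice. Strong convexity inside each cell reduces it to order $\theta^2$. The details are in Section 5.6.

### 4.3 Application to Valued Constraint Satisfaction

Call $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ *closed piecewise linear* if it is the minimum of finitely many functions, each rational and affine on a closed rational polyhedron and $+\infty$ outside it. These are the lower semicontinuous piecewise linear functions. They can express hard constraints, fixed charges and finite-valued variables.

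**Corollary 4.5.** *Fix $d$. Consider a sum of explicitly given, closed piecewise linear, submodular functions on $\mathbb R^n$, each depending on at most $d$ coordinates. In deterministic polynomial time, one can find a minimizer or decide that the problem is infeasible or unbounded.*

In particular, the valued constraint satisfaction problem is in P for every finite set of such cost functions.

## 5. Additional Proofs

### 5.1 Proof of Proposition 3.2

**Construction.** Fix a term $h$. Consider two of its pieces such that $q_\alpha\ne q_\beta$ and $F=P_\alpha\cap P_\beta$ has dimension $n-1$. Call $F$ an *interface*.

The two pieces have disjoint interiors, since distinct polynomials cannot agree on an open set. They therefore lie on opposite sides of the hyperplane $\{x:\langle u,x\rangle=w\}$ spanned by $F$. Choose the sign so that $u$ has a positive entry, and name the pieces so that $\langle u,x\rangle\le w$ on $P_\alpha$.

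The polynomial $q_\alpha-q_\beta$ vanishes on this hyperplane. Hence it equals $\sigma(x)(\langle u,x\rangle-w)$ for an affine function $\sigma$. In a neighborhood of the relative interior of $F$,
$$h(x)=q_\alpha(x)-\sigma(x)\,(\langle u,x\rangle-w)^+. \tag{6}$$

Discard $F$ if $\sigma\le0$ on it. Otherwise $\sigma(z)>0$ at some relative interior point $z$, and we claim that $u\ge0$. Suppose instead that $u_i>0>u_j$. For small $t>0$, equation (6) gives
$$\Delta_h\bigl(z+t|u_j|e_i,\ z+tu_ie_j\bigr)=-\sigma(z)\,u_i|u_j|\,t+O(t^2)<0,$$
which contradicts submodularity.

Put $s_j=2^{-j}\max_F\sigma$, and let $J$ be the first index $j\ge0$ with $s_j\|u\|_1\le\varepsilon$. The ridges from $F$ are the non-empty sets among
$$F\cap\{s_j/2\le\sigma\le s_j\}\quad(0\le j<J),\qquad F\cap\{0\le\sigma\le s_J\}.$$
The set with index $j\le J$ receives $(a,b)=(s_ju,s_jw)$. All of this can be computed by linear programming. If no term has a ridge, take the single triple $(\{0\},0,0)$.

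**Convexification.** Take a segment in $C$. It has positive distance from every $R_k$ with $k\notin I$. By continuity, it suffices to prove convexity along arbitrarily small perturbations of the segment. So we may assume that it:

- lies in the interior of $\mathcal X$ and still misses those ridges;
- misses the relative boundaries of interfaces;
- misses every intersection of two pieces that has dimension at most $n-2$.

Let $d$ be its direction. Along the segment, $h$ consists of finitely many convex quadratics. The formula changes only at relative interior points $z$ of interfaces, where by (6) the slope jumps by $-\sigma(z)|\langle u,d\rangle|$.

If this jump is negative, then $z$ lies on a ridge $R_k$ of that interface, and so $k\in I$. The slope of $c_k$ jumps at $z$ by $s_j|\langle u,d\rangle|\ge\sigma(z)|\langle u,d\rangle|$.

Thus $h$ plus its own functions $c_k$ with $k\in I$ has no negative slope jump, and is convex along the segment. Sum over the terms and add $g$.

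**Rigidity.** For the ridge with index $J$, the claim follows from $\|a\|_1\le\varepsilon$.

For the other ridges, first take $x,y$ in the relative interior of $F$. Put $d^+=(x-y)^+$ and $d^-=(y-x)^+$. Since $\langle u,x-y\rangle=0$,
$$s:=\langle u,d^+\rangle=\langle u,d^-\rangle=\tfrac12\langle u,|x-y|\rangle .$$

Divide the rectangle $x\wedge y+[0,1]d^++[0,1]d^-$ into $M^2$ equal rectangles. For each of them, evaluate $\Delta_h$ at the two corners other than its least and greatest corner. These numbers are non-negative, and they telescope to $\Delta_h(x,y)$.

The segment from $x$ to $y$ passes diagonally through $M$ of the rectangles. For large $M$, equation (6) holds on all of these. Each contributes $\sigma(z)s/M+O(M^{-2})$, where $z$ is one of its corners on the segment. Letting $M\to\infty$ gives
$$\Delta_h(x,y)\ge s\min\{\sigma(x),\sigma(y)\}.$$

By continuity, this holds for all $x,y\in F$. On the ridge with index $j<J$, the right side is at least $ss_j/2=\frac14\langle a,|x-y|\rangle$. The remaining terms of $f$ are submodular, so $\Delta_f\ge\Delta_h$. ∎

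### 5.2 Proof of Lemma 3.3

A corner that contains $Q\vee Q'$ contains $Q$ or $Q'$, namely the one with the larger $i$-th index. The same holds for $Q\wedge Q'$, using the smaller $j$-th index. Hence $\mathcal L$ is a sublattice.

Let $Q\in\mathcal L$. For each $i$ and $j$, choose a witness $(x^{ij},Q^{ij})$ with $Q^{ij}_i\ge Q_i$ and $Q^{ij}_j\le Q_j$. The cell $\bigwedge_jQ^{ij}$ is at most $Q$, and agrees with $Q$ in coordinate $i$. Therefore $Q=\bigvee_i\bigwedge_jQ^{ij}$. By (2),
$$x_Q:=\bigvee_i\bigwedge_jx^{ij}\in Q .$$

The function $f-\ell$ is non-negative and submodular. Its value at a meet or a join is therefore at most the sum of its values at the two arguments. This gives $f(x_Q)-\ell\le n^2B$. ∎

### 5.3 Proof of Proposition 4.1

The following problem is NP-complete (Lagarias, 1985). Given rationals $\alpha_1,\dots,\alpha_d\in[0,1]$, a rational $\eta>0$ and an integer $M$, decide whether there are integers $x_0\in[1,M]$ and $x_i\in[0,M]$ with $|\alpha_ix_0-x_i|\le\eta$ for all $i$.

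We enforce integrality with a concave square, as is standard. The required piecewise linear parabola comes from repeated folding, in the spirit of Zadeh's (1973) networks.

Choose $r$ minimal with $M\le2^r$. Define
$$\Phi_0(t)=t,\qquad\Phi_k(t)=2^kt-4^{k-1}+\Phi_{k-1}(|t-2^{k-1}|).$$
Write $\{t\}$ for the fractional part of $t$. Induction gives three properties:

- $\Phi_k$ is $2^{k+1}$-Lipschitz.
- On $[0,2^k]$ it equals $t^2+\{t\}(1-\{t\})$, the linear interpolant of $t^2$ at the integers. This holds because $\{t\}(1-\{t\})$ is invariant under reflection and integer shifts.
- It is non-decreasing on $[0,\infty)$. Use the preceding formula on $[0,2^k]$ and the recursion on $[2^{k-1},\infty)$.

For a variable $x\in[0,M]$, set $u_r=x$ and $v_r=0$. Introduce variables $u_k,v_k\in[-2^r,2^r]$ for $0\le k<r$. Abbreviate $t_k=u_k-v_k$ and $w_k=u_k-2^{k-1}$, and define
$$\delta_k=(w_k-u_{k-1})^++(v_k-u_{k-1})^++(v_{k-1}-w_k)^++(v_{k-1}-v_k)^+,$$
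$$\Gamma=t_0+\sum_{k=1}^r\bigl(2^kt_k-4^{k-1}+2^k\delta_k\bigr).$$

We have $t_{k-1}+\delta_k\ge|w_k-v_k|=|t_k-2^{k-1}|$. The first and third properties give
$$\Phi_{k-1}(t_{k-1})+2^k\delta_k\ge\Phi_{k-1}(|t_k-2^{k-1}|).$$
Induction on the partial sums of $\Gamma$ shows that $\Gamma\ge\Phi_r(x)$. Equality holds for $u_{k-1}=\max(w_k,v_k)$ and $v_{k-1}=\min(w_k,v_k)$, and these values lie in $[-2^r,2^r]$. Hence the minimum of $\Gamma-x^2$ over the new variables is $\{x\}(1-\{x\})$.

Take one copy $\Gamma_i$ for each $x_i$, and minimize
$$\sum_{i=0}^d(\Gamma_i-x_i^2)+\sum_{i=1}^d\bigl(|\alpha_ix_0-x_i|-\eta\bigr)^+$$
with $x_0\in[1,M]$ and $x_i\in[0,M]$. The minimum is zero exactly when the required integers exist. Apart from the squares, each term is a convex function of one variable or of a two-variable linear form with coefficients of opposite signs. All such terms are submodular. ∎

### 5.4 Proof of Lemma 4.3

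**The subproblems are convex.** If $R_k$ meets $Q$, then $0\le c_k\le r_k$ on $Q$. Hence
$$S_1\supseteq S_2\supseteq\dots\supseteq S_{K+1}=\{x\in Q:f(x)\le\ell+2V\}.$$
By Lemma 3.3, the last set contains all points of $Q$ within distance $V/L$ of $x_Q$. So every $S_t$ contains a known cube of side $\min\{\rho,V/L\}$.

We claim that whenever the procedure reaches index $t$:

- $S_t$ is convex;
- $S_t$ misses $R_1,\dots,R_{t-1}$;
- $\varphi_t$ is convex on $S_t$.

For $t=1$, Proposition 3.2(1) shows that $\varphi_1$ is convex on $Q$, and $S_1$ is one of its sublevel sets.

The index increases only if the computed distance exceeds the accuracy $V/L$. In that case $S_t$ also misses $R_t$. Proposition 3.2(1) then shows that $\varphi_{t+1}$ is convex on $S_t$. The set $S_{t+1}$ is a sublevel set of this convex function on $S_t$, which completes the induction. Fact 2.1 therefore applies to every minimization in the procedure.

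**A new anchor.** Suppose $y\in R_t\cap Q$ is reported. It lies within distance $V/L$ of a point of $S_t$, and $r_k\le r_t$ for $k\ge t$. Thus $f(y)\le\ell+3V+Nr_t$. Since $\ell\le f^*$ and $\varepsilon\le V$,
$$\gamma(y)\le4V+Nr_t .$$

By (4), the sides of $Q$ satisfy $\lambda_i\le\rho+\theta|y_i-p_{t,i}|$. Together with (1) and $\rho L\le\theta\varepsilon$, this gives
$$r_t\le\theta\varepsilon+\theta\langle a_t,|y-p_t|\rangle\le4\theta\bigl(\gamma(y)+\gamma(p_t)\bigr).$$
Using $r_t>96\theta V$ and $\theta\le1/(24N)$, we obtain
$$\gamma(y)+\gamma(p_t)\ge\frac{r_t}{8\theta}+\frac{r_t}{8\theta}\ge12V+3Nr_t\ge3\gamma(y).$$
This is the second outcome.

**A value.** Suppose step 3 is reached. All remaining ridges have width at most $96\theta V$. So $c:=\varphi_t-f$ is $G$-Lipschitz with respect to $\|\cdot\|_Q$.

Let $\chi=\varphi_t+W\pi=\tilde f+c$, and let $x^\circ$ minimize $\chi$ over $S_t$. Strong convexity gives
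$$\chi(x)\ge\chi(x^\circ)+W\|x-x^\circ\|_Q^2\qquad(x\in S_t). \tag{7}$$

A minimizer $x'$ of $\tilde f$ over $Q$ satisfies $f(x')\le\tilde f(x_Q)\le\ell+V+B/8$. It therefore lies in $S_t$. With $\beta=\|x'-x^\circ\|_Q$,
$$\Psi(Q)=\chi(x')-c(x')\ge\tilde f(x^\circ)+W\beta^2-G\beta\ge\tilde f(x^\circ)-\frac{G^2}{4W}.$$

The point $\hat x$ found in step 3 satisfies $\|\hat x-x^\circ\|_Q\le G/W$ by (7). Hence $\tilde f(\hat x)\le\tilde f(x^\circ)+2G^2/W$.

The endpoints of $Q$ are multiples of $\rho$, so the rounded point stays in $Q$. The function $\tilde f$ is $(L+B/\rho)$-Lipschitz, so rounding costs at most $G^2/(2W)$. The three errors sum to less than $\nu$. ∎

### 5.5 Proof of Lemma 4.4

We use the standard extension from a lattice family to all subsets (Schrijver, 2000), followed by online gradient descent (Zinkevich, 2003).

Propagating the implications finds the least and greatest members of $\mathcal M$. Remove the elements that belong to the least member or lie outside the greatest one. We may then assume that $\mathcal M$ contains $\emptyset$ and its ground set $U$.

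Let $\bar A$ be the least member of $\mathcal M$ containing $A$, and define
$$\Phi(A)=\Psi(\bar A)+D(|\bar A|-|A|).$$
The function $\Psi+D|\cdot|$ is monotone and submodular on $\mathcal M$. Also $\overline{A\cup A'}=\bar A\cup\bar A'$ and $\overline{A\cap A'}\subseteq\bar A\cap\bar A'$. Hence $\Phi$ is submodular on $2^U$. Its minimum is $\min\Psi$, and its range has length at most $mD$.

To estimate $\Phi(A)$, query $\bar A$, add $D(|\bar A|-|A|)$, and round up to a multiple of $\nu$. The estimate $\tilde\Phi(A)$ lies in $[\Phi(A),\Phi(A)+2\nu]$, and it is at least the oracle's answer.

Given $y\in[0,1]^U$, order the elements by decreasing $y$. In the notation of Fact 2.3, form
$$\mathcal A_y(z)=\tilde\Phi(\emptyset)+\sum_k\bigl(\tilde\Phi(A_k)-\tilde\Phi(A_{k-1})\bigr)z_{e_k}.$$
This affine function has three properties:

- $\mathcal A_y(y)$ is a convex combination of the estimates $\tilde\Phi(A_k)$, so it is at least the smallest answer received.
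- If $z^*$ is the indicator vector of a minimizer, then $\mathcal A_y(z^*)\le\min\Psi+2m\nu$, by Fact 2.3.
- $\|\nabla\mathcal A_y\|_2^2\le H:=m(m+2)^2D^2$.

Start at $y^1=0$. Obtain $y^{t+1}$ by projecting $y^t-\eta\nabla\mathcal A_{y^t}$ onto the cube, with $\eta=\delta/H$. Expanding $\|y^{t+1}-z^*\|_2^2$ and summing over $t$ gives
$$\frac1T\sum_{t=1}^T\bigl(\mathcal A_{y^t}(y^t)-\mathcal A_{y^t}(z^*)\bigr)\le\frac{m}{2\eta T}+\frac{\eta H}{2}\le\delta$$
for $T=\lceil mH/\delta^2\rceil$. The first two properties now prove the bound. All iterates share the denominator of $\eta\nu$, so their encoding length stays polynomial. ∎

### 5.6 Proof of Theorem 4.2

**Restarts.** The function $\gamma$ takes values in $[\varepsilon,L+\varepsilon]$. By Lemma 4.3, each restart at least halves $\gamma(p_k)$ for one $k$ and leaves the other anchors unchanged. There are therefore at most $N\log(1+L/\varepsilon)$ restarts.

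**The invariant.** Consider a run between restarts. Fix a cell $Q^*$ that contains a global minimizer. We claim that before each phase, and at termination,
$$\ell\le f^*,\qquad f(x)\le\ell+B\ \text{ for every witness},\qquad Q^*\in\mathcal L. \tag{8}$$
This holds initially.

Assume (8). By Lemma 3.3, the values of $\Psi$ on $\mathcal L$ lie in $[\ell,\ell+2V]$. We have $\nu=55296\,n^5N^2\theta^2B$. Then (5) and (3) give
$$2m\nu\le331776\,n^6N^3\,\theta\log(1/\rho)\,B\le B/16 .$$

Let $\mathcal C$ be any corner containing $Q^*$. Since $\Psi(Q^*)\le f^*+B/8$, Lemmas 4.3 and 4.4 yield
$$f(x_{\mathcal C})\le\tilde f(x_{\mathcal C})\le f^*+\frac B8+\frac B{16}+\frac B{16}=f^*+\frac B4 .$$

Hence $f^*\le v\le f^*+B/4$, and the new lower bound $v-B/4$ is valid. Every new witness has value at most $(v-B/4)+B/2$. Every corner containing $Q^*$ keeps a witness. This proves (8) for the next phase.

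After $O(\log(2L/\varepsilon))$ phases we have $B\le\varepsilon$. By (8), every witness then has value at most $f^*+\varepsilon$.

**Running time.** There are at most $m^2$ corners, and $D/\delta=32n^2$. So each phase makes polynomially many calls to `CellValue`.

Encoding lengths do not accumulate. Grid points are multiples of $\rho$. Witness coordinates are dyadic numbers of polynomially bounded length, by step 4 of `CellValue`. Each $\ell$ is computed from a single witness and $B$. The inputs to all calls of Fact 2.1 thus obey one polynomial length bound, and so do the anchors they produce.

**Exact minimization.** Let $g=0$. Choosing one piece from each term defines a convex quadratic program on the intersection of the chosen pieces. The number $f^*$ is the least optimal value among the feasible such programs.

By Fact 2.2, all these values have denominator at most some computable $M=2^{\mathrm{poly}}$. Two distinct values therefore differ by at least $M^{-2}$.

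Run Algorithm 2 with $\varepsilon=M^{-2}/2$, and choose pieces that contain its output. The corresponding program has optimal value in $[f^*,f^*+\varepsilon]$, so this value equals $f^*$. Solve that program exactly. ∎

### 5.7 Proof of Corollary 4.5

Each choice of one piece per term gives a linear program of polynomial size. By the standard bounds for linear programs, there are computable $M_1,M_2=2^{\mathrm{poly}}$ such that:

- every such program with a finite optimum has value at least $-M_1$ and a minimizer in $[-M_2,M_2]^n$;
- every unbounded one has a feasible point in this box with value below $-M_1$.

It therefore suffices to solve the problem on this box. Restrict every term to the box. If some term becomes identically $+\infty$, the problem is infeasible.

Otherwise replace each term $h$ by
$$h^M(x)=\min_z\ h(z)+M\|x-z\|_1 .$$
The expression being minimized is jointly submodular in $(x,z)$, so $h^M$ is submodular. It is also finite, continuous and piecewise linear. Since $d$ is fixed, polyhedral projection and a hyperplane arrangement give its list of pieces in polynomial time.

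The minimum of the sum of the $h^M$ is the least value among the same linear programs, after each term receives its own copy $z$ of its variables and the equations $x=z$ are replaced by penalties. Two cases arise:

- A feasible program has optimal multipliers for these equations of size at most $2^{\mathrm{poly}}$. For larger $M$, its value is unchanged.
- An infeasible program has total violation at least $2^{-\mathrm{poly}}$. For large $M=2^{\mathrm{poly}}$, its penalized value exceeds every finite objective value on the box.

Choose such an $M$, rescale the box to $\mathcal X$, and apply Theorem 4.2. At the minimizer, select for each term a piece that attains $h^M$. If the original problem is feasible, these pieces define a linear program whose value is the optimum over the box, and we solve it. If the original problem is infeasible, so is this linear program. ∎

## 6. Discussions and Future Work

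For explicit piecewise quadratic objectives, submodularity makes concavity harmless when it is confined to the boundaries between pieces. Concavity inside the pieces can encode integrality and leads to NP-hardness. Our results leave the following questions.

**Faster algorithms.** The algorithm is weakly polynomial, and its exponent is large. We do not know whether the piecewise linear case has a strongly polynomial algorithm.

**Arbitrary discontinuities.** Corollary 4.5 requires lower semicontinuity. The setting of Bodirsky, Mamino and Viola also permits strict inequalities and infima that are not attained. We have not settled that case.

**General convex pieces.** The algorithm uses the pieces only through Proposition 3.2 and the final exact solve. Its $\varepsilon$-guarantee holds for any Lipschitz submodular function with such a list of ridges. It would be interesting to know whether convexity on the cells of a known hyperplane arrangement, together with a value oracle, is already enough.
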